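# Factor-adjusted multiple testing without sparsity: The detection boundary from normal to chi-squared test statistics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Factor-adjusted multiple testing usually assumes sparse signals and aims to imitate an oracle that knows the latent factors. We test $k$ linear constraints for each of $m$ units in a Gaussian linear model, and give a procedure that controls the familywise error rate in finite samples for all means and all unknown positive definite covariance matrices. Its power is determined when there are finitely many pervasive factors, the idiosyncratic precision matrix is sparse and well conditioned, and $k+\log m$ is negligible relative to the residual degrees of freedom. For an isolated signal, in a possibly dense background of comparable size that is not aligned with the loadings, the procedure attains the exact minimax detection boundary. The boundary agrees with that of the oracle chi-squared test when $k\ll\log m$. When $k\gg\log m$, it is lower by the factor $\sqrt{2\omega-1}$, where $\omega$ is the variance inflation factor of the idiosyncratic error. For diverging $k$, we also construct exact $p$-values whose number of false discoveries obeys a law of large numbers for all means and all covariance matrices with bounded variance inflation factors.

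**MSC 2010 subject classifications:** Primary 62H15, 62H25; secondary 62C20.

**Keywords and phrases:** Chi-squared distribution, detection boundary, factor-adjusted procedure, false discovery proportion, familywise error rate.

## 1. Introduction

Many large studies compute one chi-squared or $F$ statistic for each of thousands of strongly correlated units. Correlation makes the false discovery proportion (FDP) unstable, and it can inflate the false discovery rate of the Benjamini–Hochberg procedure ([3]) even for normal statistics ([18]). It is also a source of power, because the noise in one unit can be predicted from the others.

The standard way to use this information is to estimate latent factors and subtract them ([17]; [11]). For normal statistics, FDP estimation was developed in [8] and [7], and factor adjustment in [24], [9] and [6], among others. Du and Zhang [5] treated chi-squared statistics with a fixed number $k$ of degrees of freedom. They showed that a restricted principal component analysis imitates an oracle that knows the factors, provided that it starts from a subset in which the fraction of signals is $o(1/n)$. They left large $k$ open. In this literature, error control is asymptotic and rests on conditions that keep signals from leaking into the estimated factors. The known-factor oracle is the benchmark for power.

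Two questions arise. How much power can dependence supply if the error rate must be controlled whatever the signals are? And is the known-factor oracle the right benchmark?

In this article, we show that the answers depend on $k$. Let $\omega_i$ be the variance inflation factor of the idiosyncratic error of unit $i$, and define

$$
I_{k,\omega}(\lambda)=\frac12\left\{\lambda-k\log\frac{k+\omega\lambda}{k+(\omega-1)\lambda}\right\}.\tag{1}
$$

We assume Gaussian errors and obtain three results.

1. There is a factor-adjusted procedure that controls the familywise error rate (FWER) for all means and all positive definite covariance matrices, given $2k+2$ residual degrees of freedom (Theorem 1).

2. Under conditions C1–C3 below, this procedure detects unit $i$ once its oracle noncentrality exceeds the root of $I_{k,\omega_i}(\lambda)=\log m$ by a fixed factor. This concerns signals with no non-null neighbour, in a background of comparable size that is not aligned with the loadings. Over the same class, no procedure with FWER control does better on more than a vanishing fraction of the units, even if it is told the factors and the covariance matrix (Theorem 2). The oracle test of [5] has the boundary given by $\omega=1$. It is therefore first-order optimal for bounded $k$, but not for $k\gtrsim\log m$ when $\omega_i$ stays above one.

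3. If $k\to\infty$, C1 holds and the variance inflation factors are bounded, there are exactly uniform null $p$-values for which the FDP estimator of [23] is asymptotically conservative whenever a positive fraction of hypotheses is rejected. No factor model or sparsity is needed (Theorem 3). For fixed $k$, the underlying law of large numbers can force trivial power (Proposition 2).

Several ingredients come from earlier work. Conditioning on a nuisance statistic is the basis of the weak instrument tests in [20] and [1]. Power envelopes for one such test, at a fixed level and with many instruments, are in [2], and our large-$k$ constant has the same origin. Related conditioning appears in [14] and [10]. The closest method is the $L$-test of [21], which recentres the $F$-test in a homoscedastic regression. Its authors observe numerically that the gain can be much larger for $k>1$. Our treatment of the unknown covariance is in the spirit of Scheffé's solution of the Behrens–Fisher problem ([22]), and leakage is handled as in [4]. We claim no novelty for these devices. To our knowledge, the boundary (1), its attainment under unrestricted FWER control, and the FDP result are new.

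Section 2 sets up the framework. Section 3 gives the procedure and the boundary, Section 4 treats the FDP, and Section 5 concludes. Proofs are in the Appendix.

## 2. Testing framework under unknown covariance dependence

Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the $\ell_1$ norm, and $|\cdot|_\infty$ is the largest absolute entry. The coordinate vectors are $e_i$, and $L=\log m$ with $m\ge2$.

### 2.1. Reduction to a small panel

Let $\mathbf Y\in\mathbb R^{m\times n}$ have rows $\mathbf Y_i=\mathbf X\beta_i+\varepsilon_i$, where $\mathbf X\in\mathbb R^{n\times p}$ has full column rank. The columns of the error matrix are independent $N(0,\Sigma)$, with $\Sigma=(\sigma_{ij})$ unknown and positive definite. We test $H_{0i}:\mathbf A\beta_i=0$, where $\mathbf A\in\mathbb R^{k\times p}$ has rank $k$.

Put $\mathbf S=\mathbf A(\mathbf X^\top\mathbf X)^{-1}\mathbf A^\top$. The connection matrix of [5] is $\mathcal P=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf A^\top\mathbf S^{-1/2}$. The panel $\mathbf W=\mathbf Y\mathcal P$ has mean $\mu\in\mathbb R^{m\times k}$ with rows $\mu_i=\mathbf S^{-1/2}\mathbf A\beta_i$. Thus $H_{0i}$ says that $\mu_i=0$.

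We assume throughout that $d=\lfloor(n-p)/2\rfloor\ge k+1$. Multiplying $\mathbf Y$ by $2d$ orthonormal vectors orthogonal to $\mathbf X$ gives two centred $m\times d$ matrices $\mathbf E$ and $\mathbf E'$. All columns of $\mathbf W,\mathbf E,\mathbf E'$ are independent with covariance $\Sigma$. The matrix $\mathbf E'$ is used only through $\widehat\Sigma=\mathbf E'\mathbf E'^\top/d$.

Let $P_i^u$ be the usual unadjusted $F$-test $p$-value, computed from $\mathbf W$ and $\mathbf E$. Reference distributions are expressed through

$$
x_0=g/\xi,\qquad g\sim N(0,\mathbf I_k),\quad d\xi^2\sim\chi^2_d,\quad g\text{ and }\xi\text{ independent}.
$$

### 2.2. A companion to the chi-squared statistic

Fix $u,a\in\mathbb R^m$ with $u\ne0$, and a cutoff $c>0$. Define

$$
y=\mathbf W^\top u,\qquad z=\mathbf E^\top u,\qquad x=\sqrt d\,y/|z|,\qquad \mathcal C=\{|y|\le c|z|\}.
$$

On $\mathcal C$, take the Householder reflection that sends $z/|z|$ to the unit vector

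$$
\Big(\frac{y}{c|z|},\ \sqrt{1-\frac{|y|^2}{c^2|z|^2}},\ 0,\dots,0\Big)\in\mathbb R^d,
$$

or the identity if the two vectors agree. Let $\mathbf H$ be $c$ times its first $k$ rows. Then $\mathbf H\mathbf H^\top=c^2\mathbf I_k$ and $\mathbf Hz=y$. Off $\mathcal C$, put $\mathbf H=c(\mathbf I_k,0)$. The *companion statistic* is

$$
s=\mathbf W^\top a-\mathbf H\mathbf E^\top a.
$$

Let $Q$ be $1+c^2$ times the residual sum of squares from regressing $\mathbf E^\top a$ on $z$ without an intercept.

**Proposition 1.** *Let $\kappa=a^\top\Sigma u/u^\top\Sigma u$, $a'=a-\kappa u$ and $v=a'^\top\Sigma a'$. The vector $s^\circ=\mathbf W^\top a'-\mathbf H\mathbf E^\top a'$ equals $s$ on $\mathcal C$ and is independent of $(y,z)$. Moreover,*

$$
s^\circ\sim N\big(\mu^\top a',(1+c^2)v\,\mathbf I_k\big),\qquad Q\sim(1+c^2)v\,\chi^2_{d-1}.
$$

To interpret this, take $u=e_i$ and $a=\sigma_{ii}^{1/2}\Sigma^{-1}e_i$, and suppose that only unit $i$ is non-null. Write $\zeta=\mu_i/\sigma_{ii}^{1/2}$ and $\omega=\sigma_{ii}(\Sigma^{-1})_{ii}$. Then $s^\circ$ has mean $(\omega-1)\zeta$, and $v=\omega-1$. Its length is no evidence against $H_{0i}$, since signals elsewhere could have produced it. Its direction, however, indicates where in $\mathbb R^k$ to look. The value of this information grows with $k$.

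### 2.3. Choice of the weights

Set $K=\max\{3,\min(m,d/L)^{1/8}\}$ and $\delta=(\log K)^{-1/2}$. For a correlation matrix $\widehat{\mathbf R}$, let

$$
b_i(\widehat{\mathbf R})\in\operatorname*{argmin}_{|b|_1\le K}\big\{b^\top\widehat{\mathbf R}b-2e_i^\top b+\delta\log(1+|b|_1)\big\}.\tag{2}
$$

This is the columnwise precision estimator of [19] with a concave penalty. It can be found by a one-dimensional search over $\ell_1$-constrained quadratic programs. The logarithm allows Section 4 to dispense with sparsity of the precision matrix.

## 3. Familywise testing of $k$ linear constraints

### 3.1. A factor-adjusted procedure

Let $G(x,s)=|x|^2+2\langle x,s\rangle$. For $f\in\mathbb R^k$, $Q\ge0$ and $\ell>0$, put

$$
B_\ell(f,Q)=\left(|f|^2-\frac{(k-1-2\sqrt{k\ell})_+}{d+2\sqrt{d\ell}+2\ell}\,Q\right)_+^{1/2}.
$$

Lemma 2 shows that this is a confidence bound for the projection of $f$ on any one fixed direction. Fix $\alpha\in(0,1)$, and set $\ell=\log(10m/\alpha)$ and $c^4=(k+L)/d$.

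**(a) [Remove the factors].** Let $w_1,\dots,w_{\hat r}$ be the orthonormal eigenvectors of $\widehat\Sigma$ with eigenvalues above $\operatorname{tr}(\widehat\Sigma)/K$. Let $\widehat\Pi$ project on their span, and put $\widehat\Sigma_\eta=(\mathbf I-\widehat\Pi)\widehat\Sigma(\mathbf I-\widehat\Pi)$. With $\mathbf D$ the diagonal of this matrix, set

$$
u_i=(\mathbf I-\widehat\Pi)e_i,\qquad a_i=(\mathbf I-\widehat\Pi)\mathbf D^{-1/2}\,b_i(\mathbf D^{-1/2}\widehat\Sigma_\eta\mathbf D^{-1/2}).
$$

Form $y_i,z_i,x_i,\mathcal C_i,s_i,Q_i$ from $(u_i,a_i)$ as in Section 2.2.

**(b) [Bound the leakage].** For $h\le\hat r$, let $f_h=\mathbf W^\top w_h/\sqrt m$ and $S_h=|\mathbf E^\top w_h|^2/m$. Put $\ell_0=\log(12\hat r/\alpha)$, and let $t_*$ be the upper $e^{-\ell_0}$ quantile of the absolute value of Student's $t_d$. Define

$$
\widehat\phi_h=B_{\ell_0}(f_h,S_h)+t_*\sqrt{S_h/d},
$$

$$
\Delta_i=\frac{2\sqrt{md}}{|z_i|}\Big(\sum_{h\le\hat r}|w_{hi}|\,\widehat\phi_h\Big)\big\{B_\ell(x_i,d)+B_\ell(s_i,Q_i)\big\}.
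$$

If $\hat r=0$, then $\Delta_i=0$.

**(c) [Test].** For fixed $s$, let $q(s)$ be the upper $e^{-\ell}$ quantile of $G(x_0,s)$. Reject $H_{0i}$ if $P_i^u\le\alpha/(4m)$, or if $\mathcal C_i$ occurs and

$$
G(x_i,s_i)-\Delta_i>q(s_i).\tag{3}
$$

If $\mathbf D$ is singular, only the first rule in (c) is used.

**Theorem 1.** *For every positive definite $\Sigma$, every $\mu$, and all $m\ge2$, $k\ge1$ and $d\ge k+1$, the procedure has FWER at most $\alpha$.*

The factor bounds in (b) are shared by all units, so they need no correction for $m$ comparisons. This is why they cost nothing at first order.

### 3.2. Model and assumptions for power

The constant $C_0$ and the number $r\ge0$ of factors are fixed and unknown.

**Conditions.**

- **C1.** $m\to\infty$ and $k+\log m=o(n-p)$.
- **C2.** $\Sigma=\Gamma\Gamma^\top+\Sigma_\eta$, where the rows of $\Gamma\in\mathbb R^{m\times r}$ have norm at most $C_0$, and $\Gamma^\top\Gamma/m\succeq\mathbf I_r/C_0$.
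- **C3.** The eigenvalues of $\Sigma_\eta$ lie in $[1/C_0,C_0]$, and each row of $\Theta=\Sigma_\eta^{-1}$ has at most $C_0$ nonzero entries.

Condition C3 covers well-conditioned blocks of bounded size and the autoregressive errors simulated in [5]. Call $j\ne i$ a *neighbour* of $i$ if $\Theta_{ij}\ne0$. Put $\omega_i=\sigma_{\eta,ii}\Theta_{ii}\ge1$, and let $\Pi$ project on the columns of $\Gamma$.

Fix $M\ge1$ and a sequence $\tau_m\to0$ with $m\tau_m\to\infty$. Let $\mathcal M_i(\lambda)$ consist of the mean matrices for which every neighbour of $i$ is null and

$$
|\mu_i|^2\ge\lambda\sigma_{\eta,ii},\qquad \max_j|\mu_j|^2\le M|\mu_i|^2,\qquad \|\Pi\mu\|_F^2\le\tau_m\,m\,|\mu_i|^2.\tag{4}
$$

The last inequality follows from the second if at most $\tau_mm/M$ units are non-null. It also admits dense configurations whose effects cancel along the loadings. Worst-case power over such a class is a form of the familywise separation criterion of [12].

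### 3.3. The detection boundary

Let $\lambda_i^*$ be the unique positive root of $I_{k,\omega_i}(\lambda)=\log m$.

**Theorem 2.** *Suppose C1–C3 hold, and fix $\alpha,\epsilon\in(0,1)$.*

*(a) The procedure of Section 3.1 satisfies*

$$
\min_{i\le m}\ \inf_{\mu\in\mathcal M_i((1+\epsilon)\lambda_i^*)}\mathrm P_\mu(H_{0i}\text{ is rejected})\to1.
$$

*(b) Let $M$ exceed a constant depending only on $C_0$. Consider any sequence of procedures with FWER at most $\alpha$ for all $\mu$ at the true $\Sigma$. They may be randomized, and may use $\Gamma$, $\Sigma_\eta$ and the realized factors. For all large $m$, all but at most $m^{1-\epsilon/4}$ indices $i$ satisfy*

$$
\inf_{\mu\in\mathcal M_i((1-\epsilon)\lambda_i^*)}\mathrm P_\mu(H_{0i}\text{ is rejected})\le\alpha+\epsilon.
$$

Theorems 1 and 2 are proved in Appendix B. Expanding (1) gives

$$
\lambda_i^*\sim2\log m\quad\text{if }k\ll\log m,\qquad\quad \lambda_i^*\sim2\sqrt{\frac{k\log m}{2\omega_i-1}}\quad\text{if }k\gg\log m.
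$$

Thus the factor variance is removed entirely for every $k$. Idiosyncratic dependence reduces the cost of the degrees of freedom, but it never reduces the multiplicity cost $2\log m$.

**Remark 1.** The oracle statistic of [5] is noncentral $\chi_k^2$ with parameter $|\mu_i|^2/\sigma_{\eta,ii}$. With a Bonferroni correction, its power is the same as when $\Sigma=\mathbf I$, and its boundary solves $I_{k,1}(\lambda)=\log m$. The simulations in [5] use AR(1) errors with coefficient $0.9$, for which interior units have $\omega_i=1.81/0.19$. The two boundaries, in units of $\log m$, are then as follows. Their ratio tends to about $4.25$ as $k/\log m\to\infty$.

| $k/\log m$ | $\to0$ | $1$ | $10$ | $100$ |
|---|---|---|---|---|
| Known-factor oracle | 2 | 3.51 | 7.72 | 21.4 |
| Theorem 2 | 2 | 2.11 | 2.79 | 5.81 |

**Remark 2.** For normal statistics with signals assumed to be rare, the innovated transform of [13] multiplies the noncentrality by $\omega_i$. Theorem 2(b) shows that, for bounded $k$, none of this gain survives uniformly over the backgrounds (4). The least favourable backgrounds surround a null unit with effects that mimic a signal at that unit.

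## 4. Approximation of the FDP with diverging degrees of freedom

We now drop the factor model, and let $k\ge2$. Take $u_i=e_i$ and $a_i=\mathbf D^{-1/2}b_i$, where now $\mathbf D$ is the diagonal of $\widehat\Sigma$ and $b_i=b_i(\mathbf D^{-1/2}\widehat\Sigma\mathbf D^{-1/2})$. Write $\widehat\omega_i=e_i^\top b_i$. Choose $c$ by $\mathrm P(|x_0|^2>dc^2)=1/k$, and put $\varrho=(\delta+c^2+k^{-1/2})^{1/2}$.

The score is the inner product of the raw and the adjusted statistic,

$$
G_1(x,s)=\langle x,x+s\rangle.
$$

Let $U_i,U_i'$, $i\le m$, be independent uniform variables on $(0,1)$. Say that unit $i$ *passes* if $|s_i|^2/k\le\widehat\omega_i-1+\varrho(1+U_i')$. Define

$$
P_i=\begin{cases}P_i^u,&\text{off }\mathcal C_i,\\[2pt] 1/k+\mathrm P_{x_0}\{|x_0|^2\le dc^2,\ G_1(x_0,s_i)\ge G_1(x_i,s_i)\},&\text{on }\mathcal C_i\text{ if }i\text{ passes},\\[2pt] 1/k+(1-1/k)U_i,&\text{otherwise.}\end{cases}\tag{5}
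$$

Let $V(t)$ and $R(t)$ count the null $p$-values and all $p$-values in $[0,t]$. Let $m_0$ be the number of true nulls, and put $\bar z_t=\Phi^{-1}(1-t)$.

**Theorem 3.** *(a) For every positive definite $\Sigma$ and every $\mu$, each null $P_i$ is exactly uniform.*

*Suppose also that C1 holds, $k\to\infty$ and $\max_i\sigma_{ii}(\Sigma^{-1})_{ii}\le C_0$.*

*(b) For every sequence of mean matrices,*

$$
\sup_{0\le t\le1}|V(t)-m_0t|/m\to0\quad\text{in probability}.\tag{6}
$$

*(c) Let $\zeta_i=\mu_i/\sigma_{ii}^{1/2}$ and $\nu_i=\sum_{j\ne i}a_{ij}\mu_j$. If $|\zeta_i|^2=O(\sqrt k)$ and $|\nu_i|^2=O_p(\sqrt k)$, then for fixed $t\in(0,1)$,*

$$
\mathrm P(P_i\le t\mid\mathbf E')=\Phi\left(\frac{\widehat\omega_i|\zeta_i|^2+\langle\nu_i,\zeta_i\rangle}{\sqrt{k(\widehat\omega_i+1)}}-\bar z_t\right)+o_p(1).\tag{7}
$$

*Here $\widehat\omega_i\ge1-o_p(1)$. If column $i$ of the inverse correlation matrix has bounded $\ell_1$ norm, then $\widehat\omega_i=\sigma_{ii}(\Sigma^{-1})_{ii}+o_p(1)$.*

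By (6), $\mathrm{FDP}(t)=m_0t/R(t)+o_p(1)$ uniformly over the thresholds with $R(t)\ge\epsilon m$, for any fixed $\epsilon>0$. For a fixed tuning value, the null proportion estimator of [23] is at least $m_0/m-o_p(1)$, again by (6). The FDP estimator used in [5], applied to (5), is therefore asymptotically conservative on these thresholds.

**Remark 3.** The unadjusted test has power $\Phi(|\zeta_i|^2/\sqrt{2k}-\bar z_t)+o(1)$. Asymptotically, (7) is at least as large whenever $\langle\nu_i,\zeta_i\rangle=o_p(\sqrt k)$. This allows every unit to be non-null. Suppose the correlation matrix has eigenvalues bounded away from zero, $\max_j|\zeta_j|^2=O(\sqrt k)$, and the signals have independent uniform directions. Then $|\nu_i|^2=O_p(\sqrt k)$ by Lemma 3, and $\langle\nu_i,\zeta_i\rangle=O_p(1)$.

The next result shows why $k$ is required to diverge.

**Proposition 2.** *Let $\Sigma=(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^\top$. Let each unit independently have mean $\zeta\ne0$ with probability $\pi_1$, and mean zero otherwise. Fix $\rho,\pi_1,t\in(0,1)$, and let $m\to\infty$.*

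*(a) Let $k$ and $\zeta$ be fixed. For any $p$-values that satisfy (6) at this $\Sigma$ for every sequence of means, the fraction of non-null $p$-values in $[0,t]$ tends to $t$ in probability.*

*(b) Suppose C1 holds, $k\to\infty$ and $|\zeta|^2=O(\sqrt k)$. With $\omega=1/(1-\rho)$, the $p$-value (5) of a non-null unit lies in $[0,t]$ with probability*

$$
\Phi\left(\frac{(1-\pi_1)\omega|\zeta|^2}{\sqrt{k(\omega+1)}}-\bar z_t\right)+o(1).
$$

Both results are proved in Appendix C.

## 5. Concluding remarks

For Gaussian errors, sparsity is not needed for valid factor adjustment, and matching the known-factor oracle is not always the right goal. Under C1–C3, the function (1) gives the exact first-order value of dependence for isolated signals, for every $k$.

Three questions remain. The finite-sample statements use normality, including that of the factors, and we have not studied other distributions. Theorem 2 concerns the FWER and does not cover clustered signals, and the boundary under false discovery rate control may be lower. Finally, we do not claim that the power (7) is optimal.

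## Appendix A: Auxiliary lemmas

We use the bounds of [16]: a $\chi^2_j$ variable exceeds $j+2\sqrt{j\ell}+2\ell$ with probability at most $e^{-\ell}$, and falls below $j-2\sqrt{j\ell}$ with probability at most $e^{-\ell}$. Under C1, polarization and a union bound show that, for an absolute constant $C$, the event

$$
\mathcal G=\Big\{\max_{i,j}|\widehat\sigma_{ij}-\sigma_{ij}|/\sqrt{\sigma_{ii}\sigma_{jj}}\le C\sqrt{L/d}\Big\}
$$

has probability tending to one. Also $K\to\infty$, and $\sqrt{L/d}+m^{-1/2}=O(K^{-4})$.

**Lemma 1.** *For $\omega\ge1$, the function $I=I_{k,\omega}$ is increasing, and*

$$
\frac{\lambda^2}{4(k+\lambda)}\le I(\lambda)\le\frac{\omega\lambda^2}{2(k+\lambda)},\qquad 0\le\partial_\omega\log I(\lambda)\le2.
$$

*For $\theta\ge1$, we have $\theta I(\lambda)\le I(\theta\lambda)\le\theta^2I(\lambda)$.*

**Proof.** Write $I(\lambda)=\lambda\int_{\omega-1}^{\omega}j(\lambda y)\,dy$ with $j(x)=x/\{2(k+x)\}$. The function $j$ is increasing and concave, with $j(0)=0$. This gives monotonicity and the scaling inequalities. It also gives $\int_0^\lambda j\le I(\lambda)\le\lambda j(\omega\lambda)$, and hence the first bounds. Finally, $0\le\partial_\omega I\le\lambda j(\lambda)\le2I$. ∎

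**Lemma 2.** *Let $f\sim N(\theta,v\mathbf I_k)$ and $Q\sim v\chi^2_{d'}$ with $d'\in\{d-1,d\}$, not necessarily independent. For each fixed unit vector $e$,*

$$
\mathrm P\{|\langle e,f\rangle|>B_\ell(f,Q)\}\le2e^{-\ell}.
$$

*If $v=O(1)$, $\ell\ge1$ and $k+\ell=o(d)$, then $B_\ell(f,Q)^2=O_p(|\theta|^2+\sqrt{k\ell})$.*

**Proof.** The variable $|f|^2-\langle e,f\rangle^2$ is stochastically at least $v\chi^2_{k-1}$. Outside an event of probability $2e^{-\ell}$, it is at least $v(k-1-2\sqrt{k\ell})_+$, while $Q\le v(d+2\sqrt{d\ell}+2\ell)$. This proves the first claim. For the second, $|f|^2=|\theta|^2+vk+O_p(|\theta|+\sqrt k)$. The subtracted term is at least $vk-O_p(\sqrt{k\ell}+k\sqrt{\ell/d})$, and $k\le d$. ∎

**Lemma 3.** *Let $\mathbf R$ be a correlation matrix with $\max_i(\mathbf R^{-1})_{ii}=O(1)$, and write $|b|_{\mathbf R}^2=b^\top\mathbf Rb$. Suppose $K\to\infty$ and $|\widehat{\mathbf R}-\mathbf R|_\infty\le K^{-3}$. Then, uniformly in $i$ and for large $K$, the vector $b=b_i(\widehat{\mathbf R})$ satisfies*

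$$
|b|_{\mathbf R}=O(1),\qquad |\mathbf Rb-e_i|_\infty\le\delta/(1+|b|_1).\tag{8}
$$

*If $b^*=\mathbf R^{-1}e_i$ has bounded $\ell_1$ norm, then $|b-b^*|_{\mathbf R}\to0$. If also $b^*$ has boundedly many nonzero entries and the eigenvalues of $\mathbf R$ are bounded away from zero, then $|b-b^*|_1\to0$.*

**Proof.** On the feasible set, the objective in (2) is within $1/K$ of

$$
|b-b^*|_{\mathbf R}^2-(\mathbf R^{-1})_{ii}+\delta\log(1+|b|_1).
$$

Comparison with the zero vector gives $|b|_{\mathbf R}=O(1)$ and $|b|_1\le e^{O(1/\delta)}<K$. The constraint is therefore inactive. Perturbing one coordinate gives $2|\widehat{\mathbf R}b-e_i|_\infty\le\delta/(1+|b|_1)$. Since $|(\widehat{\mathbf R}-\mathbf R)b|_\infty\le K^{-2}$, (8) follows.

If $|b^*|_1=O(1)$, comparison with $b^*$ gives

$$
|b-b^*|_{\mathbf R}^2+\delta\log(1+|b|_1)\le\delta\log(1+|b^*|_1)+2/K.
$$

Hence $|b-b^*|_{\mathbf R}\to0$ and $|b|_1\le|b^*|_1+o(1)$. Under the last assumptions, $b-b^*\to0$ in $\ell_1$ on the support of $b^*$. The $\ell_1$ mass of $b$ off that support must then vanish. ∎

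**Lemma 4.** *Under C1–C3, on $\mathcal G$ and for large $m$, we have $\hat r=r$ and*

$$
\max_i|\widehat\Pi e_i|=O(m^{-1/2}),\qquad \max_i|(\widehat\Pi-\Pi)e_i|=O(K^{-4}m^{-1/2}).
$$

*Both $\widehat\Sigma_\eta$ and $(\mathbf I-\widehat\Pi)\Sigma(\mathbf I-\widehat\Pi)$ are entrywise within $O(K^{-4})$ of $\Sigma_\eta$.*

**Proof.** Put $\mathbf F=\Gamma\Gamma^\top$. The matrix $\widehat\Sigma-\mathbf F$ has operator norm $O(mK^{-4})$ and columns of norm $O(\sqrt mK^{-4})$. Since $\operatorname{tr}\widehat\Sigma\asymp m$, Weyl's inequality gives $\hat r=r$. The case $r=0$ is now immediate.

Otherwise, let $\widehat{\mathbf F}$ be the best rank $r$ approximation of $\widehat\Sigma$. The pseudoinverse bound for matrices of equal rank ([25]) gives

$$
\|\widehat{\mathbf F}^+-\mathbf F^+\|\le3\|\widehat{\mathbf F}^+\|\,\|\mathbf F^+\|\,\|\widehat{\mathbf F}-\mathbf F\|=O(K^{-4}/m).
$$

Now $\widehat\Pi e_i=\widehat{\mathbf F}^+\widehat\Sigma e_i$, $\Pi e_i=\mathbf F^+\mathbf Fe_i$ and $|\mathbf Fe_i|=O(\sqrt m)$. The two displayed claims follow.

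In particular, the columns of $\mathbf I-\widehat\Pi$ are bounded in $\ell_1$, and are within $O(K^{-4})$ in $\ell_1$ of those of $\mathbf I-\Pi$. Finally, $(\mathbf I-\Pi)\Sigma(\mathbf I-\Pi)=(\mathbf I-\Pi)\Sigma_\eta(\mathbf I-\Pi)$ is entrywise within $O(m^{-1/2})$ of $\Sigma_\eta$. ∎

## Appendix B: Proofs of Proposition 1, Theorem 1, and Theorem 2

**Proof of Proposition 1.** Since $a'^\top\Sigma u=0$, the Gaussian vectors $\mathbf W^\top a'$, $\mathbf E^\top a'$ and $(y,z)$ are independent. Given $(y,z)$, the matrix $\mathbf H$ is fixed with $\mathbf H\mathbf H^\top=c^2\mathbf I_k$. So $s^\circ$ has the stated conditional law, which does not depend on $(y,z)$. On $\mathcal C$, we have $s-s^\circ=\kappa(y-\mathbf Hz)=0$. Finally, $\mathbf E^\top a$ and $\mathbf E^\top a'$ have the same residual after regression on $z$. ∎

**Proof of Theorem 1.** Condition on $\mathbf E'$. The unadjusted rule contributes at most $\alpha/4$.

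Let $\phi_h=\mu^\top w_h/\sqrt m$ be the mean of $f_h$, and let $e$ be its direction, chosen arbitrarily if $\phi_h=0$. Then $|\phi_h|\le|\langle e,f_h\rangle|+|\langle e,f_h-\phi_h\rangle|$, and $\langle e,f_h-\phi_h\rangle/\sqrt{S_h/d}$ has the $t_d$ distribution. By Lemma 2, all the bounds $|\phi_h|\le\widehat\phi_h$ hold outside an event of probability $3\hat re^{-\ell_0}=\alpha/4$.

Let $i$ be null. The mean of $y_i$ is $\mu^\top u_i=-\sqrt m\sum_hw_{hi}\phi_h$. Let $e$ now be its direction, and put $\gamma=\sqrt d\,\mu^\top u_i/|z_i|$. Then $x_i-\gamma$ has the law of $x_0$ and is independent of $s_i^\circ$. Moreover,

$$
G(x_i,s_i^\circ)-G(x_i-\gamma,s_i^\circ)=2\langle\gamma,x_i+s_i^\circ\rangle-|\gamma|^2\le2|\gamma|\big(|\langle e,x_i\rangle|+|\langle e,s_i^\circ\rangle|\big).
$$

Apply Lemma 2 to $(y_i,|z_i|^2)$ and to $(s_i^\circ,Q_i)$. Outside an event of probability $4e^{-\ell}$, the last bracket is at most $B_\ell(x_i,d)+B_\ell(s_i^\circ,Q_i)$.

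When these bounds and the factor bounds hold, rejection by (3) implies $G(x_i-\gamma,s_i^\circ)>q(s_i^\circ)$. This event has probability $e^{-\ell}$. The FWER is therefore at most $\alpha/4+\alpha/4+5me^{-\ell}=\alpha$. ∎

**Proof of Theorem 2(a).** Take any sequence of indices $i$ and means in the stated classes. Write

$$
\omega=\omega_i,\qquad \zeta=\mu_i/\sigma_{\eta,ii}^{1/2},\qquad \lambda=|\zeta|^2,\qquad I=I_{k,\omega}(\lambda).
$$

Lemma 1 gives $I\ge(1+\epsilon)L$, and hence

$$
L(k+\lambda)=O(\lambda^2).\tag{9}
$$

In particular, $L+\sqrt{kL}=O(\lambda)$ and $\sqrt{k+\lambda}=o(\lambda)$.

The upper $\alpha/(4m)$ quantile of $|x_0|^2$ is $O(k+L)$. If $\lambda/(k+L)\to\infty$, the unadjusted rule therefore rejects with probability tending to one. Passing to subsequences, we may assume $\lambda=O(k+L)$. We condition on $\mathbf E'$ in $\mathcal G$.

*Step I: the observed score.* By Lemmas 3 and 4,

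$$
a_i=(\mathbf I-\widehat\Pi)\big(\sigma_{\eta,ii}^{1/2}\Theta e_i+o_{\ell_1}(1)\big).
$$

Consequently $u_i^\top\Sigma u_i=\sigma_{\eta,ii}+o(1)$, $\kappa=\sigma_{\eta,ii}^{-1/2}+o(1)$ and $v=\omega-1+o(1)$. By (4) and Lemma 4,

$$
\|\widehat\Pi\mu\|_F\le\|\Pi\mu\|_F+\|\widehat\Pi-\Pi\|_F\|\mu\|_F=o(\sqrt{m\lambda}).\tag{10}
$$

Row $j$ of $\widehat\Pi\mu$ has norm at most $|\widehat\Pi e_j|\,\|\widehat\Pi\mu\|_F=o(\sqrt\lambda)$. The standardized mean of $y_i$ is thus $\zeta+o(\sqrt\lambda)$. The neighbours of $i$ are null and $\max_j|\mu_j|=O(\sqrt\lambda)$, so the mean of $s_i^\circ$ is $(\omega-1)\zeta+o(\sqrt\lambda)$.

The Gaussian quadratic forms involved fluctuate by $O_p(\sqrt{k+\lambda})$. Studentization changes the score by $O_p\{(k+\lambda)/\sqrt d\}=o_p(\lambda)$. Therefore

$$
\begin{aligned}
G(x_i,s_i^\circ)&=k+(2\omega-1)\lambda+o_p(\lambda),\\
|s_i^\circ|^2&=(\omega-1)\{k+(\omega-1)\lambda\}+o_p(k+\lambda).
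\end{aligned}\tag{11}
$$

Also $|x_i|^2=O_p(k+L)=o_p(dc^2)$, so $\mathrm P(\mathcal C_i)\to1$.

*Step II: the margin.* By (10), $|\phi_h|^2=o(\lambda)$. The coordinates of $f_h$ have bounded variance, and $\ell_0$ and $t_*$ are bounded. Lemma 2 gives $\widehat\phi_h^2=O_p(|\phi_h|^2+\sqrt k)=o_p(\lambda)$. Lemma 4 gives $\sqrt m|w_{hi}|=O(1)$. By Lemma 2 and (9), both terms $B_\ell$ in $\Delta_i$ are $O_p(\sqrt\lambda)$. Hence $\Delta_i=o_p(\lambda)$.

*Step III: the critical value.* It suffices to show that

$$
\mathrm P\{G(x_0,s)>k+D\}=o(1/m)\tag{12}
$$

for all deterministic $D$ and $s$ with $D=(2\omega-1)\lambda+o(\lambda)$ and $|s|^2=(\omega-1)\{k+(\omega-1)\lambda\}+o(k+\lambda)$.

Outside an event of probability $O(m^{-2})$, we have $|\xi^{-2}-1|=O(\sqrt{L/d})$, $|g|^2=O(k+L)$ and $|\langle g,s\rangle|=O(|s|\sqrt L)$. There, by (9) and C1,

$$
|G(x_0,s)-G(g,s)|=O\big\{\sqrt{L/d}\,(k+L+|s|\sqrt L)\big\}=o(\lambda).
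$$

We may thus replace $x_0$ by $g$ in (12). For $0<t<1$, the Gaussian moment generating function gives $\mathrm P\{G(g,s)>k+D\}\le e^{-\psi(t)}$, where

$$
\psi(t)=\frac{tD}2+\frac k2\{t+\log(1-t)\}-\frac{t^2|s|^2}{2(1-t)}.
$$

Let $\psi_0$ be this function with the two $o(\cdot)$ terms removed. It is concave and vanishes at zero. At $t_0=\lambda/(k+\omega\lambda)$, its last term equals $-t_0(\omega-1)\lambda/2$, so

$$
\psi_0(t_0)=\tfrac12\{\lambda+k\log(1-t_0)\}=I.\tag{13}
$$

Choose $\epsilon'>0$ with $(1-\epsilon')(1+\epsilon)>1$, and put $t=(1-\epsilon')t_0$. Concavity gives $\psi_0(t)\ge(1-\epsilon')I$. Since $1-t\ge\epsilon'$, we have $\psi(t)-\psi_0(t)=o\{\lambda^2/(k+\lambda)\}=o(I)$. This proves (12). ∎

**Proof of Theorem 2(b).** Suppose that, along a subsequence, more than $m^{1-\epsilon/4}$ indices violate the bound.

*Step I: independent blocks.* Let $N_i$ be the ball of radius $J=\lceil\log L\rceil$ around $i$ in the neighbour graph. A ball of radius $2J+1$ has at most $C_0^{2J+1}=m^{o(1)}$ elements. We can therefore choose a set $\mathcal D$ of at least $m^{1-\epsilon/3}$ violating indices whose mutual distances exceed $2J+1$.

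All means below vanish outside the balls $N_i$, $i\in\mathcal D$. Reveal the factors and the idiosyncratic errors outside these balls. The balls are disjoint and not adjacent. After the conditional mean of the errors is subtracted, the data $\mathbf W^{(i)}$ on different balls are independent, with column covariance $\Sigma^{(i)}=(\Theta_{N_iN_i})^{-1}$. Everything else is ancillary and independent of these data.

Put $\tilde\sigma_i=\Sigma^{(i)}_{ii}$. In the series $\Theta^{-1}=C_0^{-1}\sum_{j\ge0}(\mathbf I-\Theta/C_0)^j$, the $(i,i)$ entries of the terms with $j\le J$ are unchanged when $\Theta$ is replaced by $\Theta_{N_iN_i}$. The remaining terms decay geometrically. Hence $\tilde\sigma_i/\sigma_{\eta,ii}\to1$ uniformly.

For a given $i\in\mathcal D$, write

$$
\omega=\tilde\sigma_i\Theta_{ii},\qquad \lambda=(1-\epsilon)\lambda_i^*\sigma_{\eta,ii}/\tilde\sigma_i,\qquad I=I_{k,\omega}(\lambda).
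$$

By Lemma 1, $I\asymp L$ and $I\le(1-\epsilon+o(1))L$. In particular, (9) holds.

*Step II: a null configuration that imitates a signal.* On $N_i$, define

$$
h_{1i}=\tilde\sigma_i^{1/2}e_i,\qquad h_{0i}=h_{1i}-\tilde\sigma_i^{-1/2}\Sigma^{(i)}e_i.
$$

Coordinate $i$ of $h_{0i}$ is zero. Independently for $i\in\mathcal D$, draw $\zeta_i$ from $N(0,(\lambda/k)\mathbf I_k)$ conditioned on $\lambda\le|\zeta_i|^2\le(1+1/L)\lambda$. The conditioning event has probability at least a constant multiple of $1/L$, uniformly in $k$. Indeed, the $\chi_k^2$ density is at least a constant multiple of $k^{-1/2}$ on $[k,k+\sqrt k]$.

Let $\mathbb Q_0$ be the law of the data when every block $j$ has mean $h_{0j}\zeta_j^\top$. All units of $\mathcal D$ are then null. Let $\mathbb Q_i$ be the law obtained by changing the mean of block $i$ to $h_{1i}\zeta_i^\top$.

Under $\mathbb Q_i$, the neighbours of $i$ are null and $|\mu_i|^2\ge(1-\epsilon)\lambda_i^*\sigma_{\eta,ii}$. The vectors $h_{0j},h_{1j}$ have bounded norms, and the ratios $\lambda_j^*/\lambda_i^*$ are bounded by Lemma 1. These bounds depend only on $C_0$, so the second condition in (4) holds for large enough $M$. The $\zeta_j$ are independent and centred, and the blocks are disjoint. Bessel's inequality therefore gives $\mathrm E\|\Pi\mu\|_F^2=O(r\lambda)$. By Markov's inequality, $\mu\in\mathcal M_i((1-\epsilon)\lambda_i^*)$ with probability $1-O(1/(m\tau_m))$. Thus, uniformly in $i\in\mathcal D$,

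$$
\mathbb Q_i(H_{0i}\text{ is rejected})\ge\alpha+\epsilon-o(1).\tag{14}
$$

*Step III: the likelihood ratio.* In block $i$, put

$$
X=\tilde\sigma_i^{-1/2}\mathbf W^{(i)\top}e_i,\qquad s=\mathbf W^{(i)\top}\Theta_{N_iN_i}h_{0i}.
$$

Relative to mean zero, the means $h_{1i}\zeta^\top$ and $h_{0i}\zeta^\top$ have likelihood ratios

$$
\exp\{\langle\zeta,X+s\rangle-\omega|\zeta|^2/2\}\quad\text{and}\quad\exp\{\langle\zeta,s\rangle-(\omega-1)|\zeta|^2/2\}.
$$

Under both, $s\sim N((\omega-1)\zeta,(\omega-1)\mathbf I_k)$ independently of $X$. Under the first, $X\sim N(\zeta,\mathbf I_k)$.

Let $\tilde F_1,\tilde F_0$ be the averages of these ratios over our prior. Let $F_1,F_0$ be their averages over the unconditioned Gaussian prior. Then $\tilde F_1=O(L)F_1$. The event $\{\tilde F_0<F_0/L\}$ has $\mathbb Q_0$-probability at most $1/L$. It depends only on $s$, so it has the same $\mathbb Q_i$-probability. Hence, with $\mathbb Q_i$-probability tending to one,

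$$
\Lambda_i:=\frac{d\mathbb Q_i}{d\mathbb Q_0}=\frac{\tilde F_1}{\tilde F_0}\le O(L^2)\frac{F_1}{F_0}.
$$

With $t_0=\lambda/(k+\omega\lambda)$ and $n_0=k+(\omega-1)\lambda$, Gaussian integration gives

$$
\log\frac{F_1}{F_0}=\frac k2\log(1-t_0)+\frac{t_0}2G(X,s)-\frac{t_0\lambda}{2}\cdot\frac{|s|^2}{n_0}.
$$

Under $\mathbb Q_i$, we have $G(X,s)=k+(2\omega-1)\lambda+o_p(\lambda)$ by (9). Also,

$$
|s|^2/n_0=(\omega-1)\{1+O(1/L)+O_p(n_0^{-1/2})\}=\omega-1+o_p(1),
$$

because $(\omega-1)^2/n_0\le(\omega-1)/\lambda\to0$. Since $t_0\lambda=O(I)$, the calculation in (13) gives $\log(F_1/F_0)=I+o_p(I)$. With $T=m^{1-\epsilon/2}$, it follows that $\max_{i\in\mathcal D}\mathbb Q_i(\Lambda_i>T)\to0$.

*Step IV: averaging over blocks.* We use a truncated second moment, as in [15]. Under $\mathbb Q_0$, the $\Lambda_i$ are independent with mean one, and $\Lambda_i1\{\Lambda_i\le T\}$ has variance at most $T$. Therefore

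$$
\mathrm E_{\mathbb Q_0}\Big|\frac1{|\mathcal D|}\sum_{i\in\mathcal D}\Lambda_i-1\Big|\le\sqrt{T/|\mathcal D|}+2\max_i\mathbb Q_i(\Lambda_i>T)\to0.
$$

By FWER control, the event that some unit of $\mathcal D$ is rejected has $\mathbb Q_0$-probability at most $\alpha$. Its average probability under the $\mathbb Q_i$ is thus at most $\alpha+o(1)$. This contradicts (14). ∎

## Appendix C: Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** Define passing through $s_i^\circ$ instead of $s_i$. This does not change (5).

For (a), condition on $\mathbf E'$, $s_i^\circ$ and $U_i'$. A null $x_i$ still has the law of $x_0$. The complement of $\mathcal C_i$ has probability $1/k$, and on it $P_i^u$ is uniform on $(0,1/k)$. Given $\mathcal C_i$, each of the other two expressions in (5) is uniform on $(1/k,1)$. This proves (a), also conditionally on $\mathbf E'$.

For (b) and (c), condition on $\mathbf E'$ in $\mathcal G$. The estimates below are uniform in the indices.

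*Step I: the weights.* Let $\mathbf R$ be the correlation matrix of $\Sigma$, and put $\tilde b_i=\operatorname{diag}(\Sigma)^{1/2}a_i$. Then $|\tilde b_i-b_i|_1=O(K^{-3})$, so $\tilde b_i$ satisfies (8) with $O(\delta)$ in place of $\delta$. If $|\tilde b_j|_1\le|\tilde b_i|_1$, Hölder's inequality gives

$$
\tilde b_j^\top\mathbf R\tilde b_i=\tilde b_{ji}+O(\delta).\tag{15}
$$

Take $j=i$ and use $(\mathbf R\tilde b_i)_i=1+O(\delta)$. The variance and mean in Proposition 1 then satisfy

$$
v_i=\widehat\omega_i-1+O(\delta)=O(1),\qquad \theta_i:=\mathrm Es_i^\circ=\{\widehat\omega_i-1+O(\delta)\}\zeta_i+\nu_i.
$$

Since $v_i\ge0$, we have $\widehat\omega_i\ge1-O(\delta)$. The last claim of (c) follows from Lemma 3, because $\widehat\omega_i=b_i^\top\mathbf Rb^*$.

*Step II: the screen.* We have

$$
|s_i^\circ|^2/k-(\widehat\omega_i-1)=|\theta_i|^2/k+O_p(\varrho^2+|\theta_i|/k).
$$

If $|\theta_i|^2\le4\varrho k$, the remainder is $o_p(\varrho)$. If $|\theta_i|^2>4\varrho k$, it is $o_p(|\theta_i|^2/k)$. Since $U_i'$ is uniform, passing coincides with the event

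$$
\mathcal J_i=\{|\theta_i|^2\le\varrho k(1+U_i')\}
$$

with probability tending to one. This event is independent of $(\mathbf W,\mathbf E)$.

*Step III: the score.* Let $g_j=(\mathbf W_j-\mu_j)/\sigma_{jj}^{1/2}$, and put

$$
g_i^*=\sum_j\tilde b_{ij}g_j+\{1-(\mathbf R\tilde b_i)_i\}g_i,\qquad Z_i=\frac{\langle g_i,g_i^*\rangle-k}{\sqrt{k(2+v_i)}}.
$$

Then $s_i^\circ=\theta_i+g_i^*-g_i-\mathbf H_i\mathbf E^\top a_i'$. Each $Z_i$ is a standardized sum of $k$ independent identically distributed terms with bounded fourth moments.

Suppose $|\theta_i|^2\le2\varrho k$ and $|\zeta_i|^2=O(\sqrt k)$. In the expansion of $G_1(x_i,s_i^\circ)$, the cross terms between means and errors are $O_p(|\theta_i|+|\zeta_i|)$. The term involving $\mathbf H_i$ is $O_p(c\sqrt k)$, and studentization contributes $O_p(k/\sqrt d)$. All are $o_p(\sqrt k)$, since $c^2=O(k/d)$.

Next, $|s_i^\circ|^2/k=v_i+o_p(1)$. For deterministic $s$ with $|s|^2/k=v_i+o(1)$, rotating $s$ to the first axis shows that $\{G_1(x_0,s)-k\}/\sqrt{k(2+v_i)}$ is asymptotically standard normal. On $\mathcal C_i$, the middle expression in (5) therefore equals

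$$
1-\Phi\left(Z_i+\frac{\langle\zeta_i,\zeta_i+\theta_i\rangle}{\sqrt{k(2+v_i)}}\right)+o_p(1).\tag{16}
$$

Moreover $\mathrm P(\mathcal C_i)\to1$, because $|x_i|^2=k+O_p(\sqrt k)$ and $(dc^2-k)/\sqrt k\to\infty$.

Under the conditions of (c), $|\theta_i|^2=O_p(\sqrt k)$, whereas $\varrho k\ge k^{3/4}$. The unit thus passes with probability tending to one. Now (16) and the central limit theorem give (7).

*Step IV: decorrelation.* For null $i$, define $P_i^\sharp=1-\Phi(Z_i)$ on $\mathcal J_i$, and $P_i^\sharp=U_i$ otherwise. Steps II and III give $P_i-P_i^\sharp=o_p(1)$. Since $P_i$ is uniform, the indicators of $P_i\le t$ and $P_i^\sharp\le t$ agree with probability tending to one.

For $i\ne j$, the Gaussian fourth moment formula gives

$$
\operatorname{cov}(Z_i,Z_j)=\frac{\operatorname{cov}(g_i,g_j)\operatorname{cov}(g_i^*,g_j^*)+\operatorname{cov}(g_i,g_j^*)\operatorname{cov}(g_j,g_i^*)}{\sqrt{(2+v_i)(2+v_j)}},
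$$

where the covariances on the right refer to a single coordinate. By (8) and (15), this is $O(|\tilde b_{ij}|+|\tilde b_{ji}|+\delta)$. Hence

$$
m^{-2}\sum_{i\ne j}|\operatorname{cov}(Z_i,Z_j)|=O(K/m+\delta)\to0.
$$

All but $o(m^2)$ pairs therefore have uniformly vanishing covariance. For these pairs, the bivariate central limit theorem makes $Z_i$ and $Z_j$, and hence $P_i^\sharp$ and $P_j^\sharp$, asymptotically independent. Thus $\operatorname{var}\{V(t)/m\mid\mathbf E'\}\to0$, while $\mathrm E\{V(t)\mid\mathbf E'\}=m_0t$. Chebyshev's inequality on a finite grid and monotonicity in $t$ prove (6). ∎

**Proof of Proposition 2.** For (a), condition on the non-null set $\mathcal S$. It has at least $\pi_1m/2$ elements with probability tending to one. Under the mean $\mu-\mathbf 1\zeta^\top$, the null set is exactly $\mathcal S$. By (6), the fraction of its $p$-values in $[0,t]$ then tends to $t$. The log likelihood ratio between the two means is normal with variance $|\zeta|^2\mathbf 1^\top\Sigma^{-1}\mathbf 1\le|\zeta|^2/\rho$. The two sequences of laws are therefore contiguous, and the same limit holds under $\mu$.

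For (b), the vector

$$
\Sigma^{-1}e_i=\omega\Big(e_i-\frac{\rho}{1-\rho+m\rho}\mathbf 1\Big)
$$

has bounded $\ell_1$ norm. Also $|b|_\Sigma^2=(1-\rho)|b|^2+\rho(\mathbf 1^\top b)^2$ for every $b$. Lemma 3 therefore gives, on $\mathcal G$,

$$
\widehat\omega_i\to\omega,\qquad\sum_{j\ne i}a_{ij}\to-\omega,\qquad\sum_{j\ne i}a_{ij}^2\to0.
$$

By Chebyshev's inequality, $\nu_i=\{-\pi_1\omega+o_p(1)\}\zeta$. Substitution in (7) completes the proof. ∎
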